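\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Vbar}{\bar V}
\newcommand{\vhat}{\hat v}
\newcommand{\chat}{\hat c}

\begin{document}

\title{A Near-Optimal Stepsize for Every State and Every Order of Visits in Approximate Dynamic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Approximate value iteration, or Q-learning, needs a stepsize at every visit to every state. The right value depends on the noise in that state, on its place in the dynamics, and on how well its successors have been learned so far. Existing formulas are optimal for a single state, or are calibrated to the least favourable state in the problem. We solve the stepsize selection problem for general finite dynamic programs, up to logarithmic factors and in the worst case over rewards when actions may be tied. For any transition law and any order of visits, an explicit recursion bounds from below the error of every state-dependent schedule, even one designed with knowledge of the future order. A closed-form online rule attains this bound at all states and iterations at once. Its model-free version needs only bounds on the data and a confidence level. Under stationary sampling the optimal error is $u/\sqrt n$, where $u$ solves a cubic analogue of Bellman's equation. Stepsizes shared by all states, and stepsizes based on visit counts, can be polynomially worse however they are tuned.
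\end{abstract}

\section{Introduction}

Approximate dynamic programming (ADP) is used in inventory control, fleet management and energy planning, where iterations are expensive and the states differ greatly from one another \cite{Po11}. Some states are noisy and others nearly deterministic. Some are visited constantly, while others are found late, after their predecessors have been updated many times. A good stepsize has to respond to all of these differences.

Let $\Vbar^{n-1}(S,x)$ estimate the value of taking action $x$ in state $S$. On a visit to $(S,x)$ we sample a reward $\chat^n$ and a next state $S'$, and compute
\begin{align}
\vhat^n&=\chat^n+\gamma\max_{x'}\Vbar^{n-1}(S',x'),\label{eq:obs}\\
\Vbar^n(S,x)&=(1-\alpha)\Vbar^{n-1}(S,x)+\alpha\vhat^n.\label{eq:update}
\end{align}
This is approximate value iteration in the form known as Q-learning \cite{WaDa92}. We leave these equations unchanged and ask how to choose $\alpha\in[0,1]$.

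Many adaptive rules have been proposed \cite{Su92,GePo06,HuLe07}. Our starting point is the OSAVI rule of Ryzhov, Frazier and Powell \cite{RFP}, which accounts for the dependence of $\vhat^n$ on $\Vbar^{n-1}$. It minimizes the one-step prediction error in a problem with one state and one action, and is carried over to general problems heuristically. Its authors observe that a deterministic schedule tuned to the problem at hand can beat it. This leaves two questions. What is the best accuracy that tuning can deliver in a general dynamic program? Can one rule deliver it without tuning?

Finite-sample theory \cite{EvMa03,Wa19a,LiAsync,Li24} has addressed the worst case over all problems. With $H=1/(1-\gamma)$ and smallest visit frequency $\mu_{\min}$, about $H^4/(\mu_{\min}\varepsilon^2)$ iterations give accuracy $\varepsilon$. Li et al.\ \cite{Li24} show that the fourth power is necessary for constant and rescaled linear stepsizes. Peng \cite{Pe26} attains this rate, with a sharp transient term, using a constant stepsize calibrated from visit counts. Wille et al.\ \cite{Wi26} treat changing behaviour policies with frozen targets, under uniform reachability. These results assume that every state is visited regularly, and they charge every state for the worst one. They do not identify the best state-dependent schedule.

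We make the following contributions. 1) For any transition law, noise levels and order of visits, we define tables $G^n$ by an explicit recursion. When actions come in tied pairs, every schedule has error at least $G^n/51$ at every state and iteration. 2) We derive a closed-form rule, storing two numbers per state-action pair, whose error is at most $G^n$ times one logarithm, simultaneously for all states and iterations. It does not know the future order of visits. 3) We remove the need to know the transition law and the variances. 4) For stationary sampling we find the optimal rate state by state. In a finite-horizon problem with variance $\sigma_t^2$ and visit frequency $\mu_t$ in period $t$, the number of iterations needed for small $\varepsilon$ is, up to logarithms,
\[
\varepsilon^{-2}\Big(\sum_t(\sigma_t^2/\mu_t)^{1/3}\Big)^3 .
\]

Several ingredients come from earlier work. The upward bias of a maximum of noisy estimates is classical \cite{ThSc93}, and \cite{Li24} uses two identical actions to turn it into a lower bound. One step of our recursion for $G^n$ is the water-filling solution for averaging biased observations \cite{SaYl78,AnLe16}. Uncertainty is propagated through Bellman's equation in \cite{DeFrRu98,OD18,Je19}, and confidence bonuses are propagated in \cite{Jin18}. We use the exponential supermartingale method of \cite{Ho21}; time-uniform error bounds for Q-learning with given stepsizes appear in \cite{BoRa26}. To our knowledge, the rule and the matching upper and lower bounds are new.

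Section \ref{sec:setup} defines the benchmark and shows that conventional stepsizes miss it. Section \ref{sec:rule} derives and analyzes the new rule. Section \ref{sec:conclusion} discusses the scope of the results. The remaining proofs are in the Appendix.

\section{Setup and motivation}\label{sec:setup}

Section \ref{sec:model} gives the model. Section \ref{sec:limits} states the limit on what tuning can achieve.

\subsection{Mathematical model}\label{sec:model}

We call a state-action pair $i=(S,x)$ an \emph{entry}. There are $I<\infty$ entries, and inequalities between tables hold entry by entry. Sampling $i$ yields a reward $\chat$ and a next state $S'\sim P(\cdot\,|\,i)$, which may be dependent. The next state may be terminal, in which case every table is taken to be zero there. For $\gamma\in[0,1]$, define
\[
\Gamma f(i)=\gamma\,\E\big[\max_x f(S',x)\,\big|\,i\big].
\]
This operator is monotone and positively homogeneous. We assume that $\Gamma w<w$ for some positive table $w$. This covers discounted problems and finite-horizon problems with the period included in the state. The optimal values $V^*$ are the unique table for which the noise
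\[
\xi=\chat+\gamma\max_xV^*(S',x)-V^*(i)
\]
has mean zero at every entry.

Iteration $n$ applies (\ref{eq:obs})--(\ref{eq:update}) to each entry in a set $\I^n$, using a fresh sample. The sequence $(\I^n)$ is the \emph{order of visits}. In our upper bounds $\I^n$ may depend arbitrarily on the past. Synchronous sweeps, random sampling and trajectories of changing policies are all allowed.

Given $B>0$ and a positive table $\sigma$, let $\mathcal M(P,\sigma,B)$ be the class of problems with transition law $P$ whose rewards and initial table satisfy
\begin{equation}\label{eq:class}
|\Vbar^0-V^*|\le B,\qquad \E[\exp(\lambda\xi)\,|\,i]\le\exp(\lambda^2\sigma(i)^2/2)\quad\text{for all }\lambda\in\mathbb R\text{ and all }i.
\end{equation}
A \emph{schedule} is any deterministic array of stepsizes $\alpha^n(i)\in[0,1]$. It may be tuned to $P$, $\sigma$ and $B$, to the entire order of visits, and to the entry and iteration at which it will be judged.

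Our benchmark is the sequence of tables given by $G^0=B$ and
\begin{equation}\label{eq:G}
G^n(i)=\max\Big\{\ell\le B:\ \sum_{k\le n:\ i\in\I^k}\big(\ell-\Gamma G^{k-1}(i)\big)_+^2\le\sigma(i)^2\Big\}.
\end{equation}
These tables are nonnegative and nonincreasing in $n$. We write $G^n[\sigma]$ when the noise levels need to be shown. To interpret (\ref{eq:G}), think of $\Gamma G^{k-1}(i)$ as the bias that an observation in iteration $k$ inherits from the successors of $i$. If $i$ has $m$ observations, all with bias $b$, then $G^n(i)=\min\{B,b+\sigma(i)/\sqrt m\}$. Observations whose bias exceeds the attainable error contribute nothing.

\begin{lemma}\label{lem:compare}
Let $K>0$. Suppose that the nonnegative tables $f^0,\dots,f^N$ satisfy $f^n\le KB$ and
\[
\sum_{k\le n:\ i\in\I^k}\big(f^n(i)-\Gamma f^{k-1}(i)\big)_+^2\le K^2\sigma(i)^2
\]
for all $i$ and $n\le N$. Then $f^n\le KG^n$ for $n\le N$.
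\end{lemma}

\begin{proof}
If $f^k\le KG^k$ for all $k<n$, then $\ell=f^n(i)/K$ is feasible in (\ref{eq:G}).
\end{proof}

\subsection{Motivation: the limits of tuning}\label{sec:limits}

Call $(P,\sigma)$ \emph{paired} if the actions at each state split into \emph{twins} $i,i'$ with the same transition law and noise level. Two suppliers who deliver the same good at different random prices are an example. Any problem becomes paired when each action is listed twice. If the two copies are visited together, this does not change $G^n$.

For paired $(P,\sigma)$, the \emph{tied problem} has $\Vbar^0=B$ and rewards $\pm\sigma(i)$. The signs are fair and independent of each other and of the transitions. Here $V^*=0$, so this problem belongs to $\mathcal M(P,\sigma,B)$. Its expected overestimate at a pair of twins is
\[
F^n(i)=\E\max\{\Vbar^n(i),\Vbar^n(i')\}.
\]

\begin{theorem}\label{thm:lower}
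Let $(P,\sigma)$ be paired, and fix any deterministic order in which twins are visited together. On the tied problem, every schedule satisfies $F^n(i)\ge G^n(i)/51$ for all $n$ and $i$.
\end{theorem}

It is not evident that a single schedule can approach this bound at all entries and times. The two usual kinds of stepsize cannot.

\begin{proposition}\label{prop:sep}
Consider the tied problem on the chain $1\to2\to\dots\to T\to\text{terminal}$, with two twin actions per state and $\gamma=B=1$.
\begin{itemize}
\item[(a)] Let $\sigma=1$ in state $T$ and $\sigma=T^{-3/2}$ elsewhere, and visit all entries in every iteration. For $n\ge2T$ we have $G^n\le4/\sqrt n$. Every schedule in which $\alpha^n(i)$ does not depend on $i$ has $\max_iF^n(i)\ge\frac16\sqrt{T/n}$.
\item[(b)] Let $T=2$ and $\sigma=1$. Suppose that the stepsize is a function of the entry and its visit count. For each $m\ge1$ there is an order of length $n=2m^2+m$, visiting twins together, for which $F^n\ge\frac{\sqrt m}{12}G^n$ in state $1$.
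\end{itemize}
\end{proposition}

Thus the best shared schedule can need on the order of $T$ times as many iterations as the benchmark, even under synchronous sampling. A count-based rule can have an error that is too large by a factor of order $n^{1/4}$. Part (b) covers constant and harmonic stepsizes, as well as infinite-horizon OSAVI with fixed reward parameters.

\section{A near-optimal stepsize for general dynamic programs}\label{sec:rule}

Section \ref{sec:derivation} presents the rule and its key property, and Section \ref{sec:convergence} proves the main theorem. Section \ref{sec:unknown} removes the need for a model. Section \ref{sec:rates} computes rates under stationary sampling.

\subsection{Derivation}\label{sec:derivation}

Fix a failure probability $\delta\in(0,1)$ and put
\[
L_k=\log\big(20I(k+1)^3/\delta\big).
\]
Each entry stores an error bound $e$ and a total weight $p$, starting from $e_0=2B$ and $p_0=L_0/B$. Subscripts count the visits to one fixed entry. Superscripts count iterations, so $e^n$ is the whole table of error bounds after iteration $n$.

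Before its $k$th observation, the entry receives a bound $b_k\ge0$ on the bias of that observation and a bound $s_k>0$ on its noise. The \emph{error-propagating stepsize} (EPS) is the number $\alpha_k$ given by
\begin{equation}\label{eq:rule}
\boxed{\begin{aligned}
q_k&=\min\Big\{\tfrac12(e_{k-1}-b_k)_+,\ s_k\sqrt{2L_k}\Big\},\qquad
\lambda_k=\frac{q_k}{s_k^2},\qquad \rho_k=1-\frac{q_k^2}{2L_ks_k^2},\\
p_k&=\rho_kp_{k-1}+\lambda_k,\qquad \alpha_k=\frac{\lambda_k}{p_k},\qquad
e_k=(1-\alpha_k)e_{k-1}+\alpha_k(b_k+q_k).
\end{aligned}}
\end{equation}

The difference $e_{k-1}-b_k$ is the improvement that new observations could bring. Half of it, $q_k$, is reserved as a margin for noise. Averaging the noise down to that margin takes $2L_ks_k^2/q_k^2$ observations, and the forgetting factor $\rho_k$ sets the memory to this length. The stepsize is the new observation's share of the total weight. It is zero when $b_k\ge e_{k-1}$, and it is one when the possible improvement is much larger than the noise.

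We always have $p_k>0$ and $\rho_k,\alpha_k\in[0,1]$. Moreover,
\begin{equation}\label{eq:facts}
(1-\alpha_k)p_k=\rho_kp_{k-1},\qquad
e_{k-1}-e_k\ge\tfrac12\alpha_k(e_{k-1}-b_k)\ge0,\qquad
(e_k-b_k)_+\le2q_k .
\end{equation}
For the last inequality, either $2q_k=(e_{k-1}-b_k)_+$, or else $\rho_k=0$, $\alpha_k=1$ and $e_k=b_k+q_k$.

The next lemma says that (\ref{eq:rule}) solves the problem in (\ref{eq:G}) online. The logarithm multiplies the noise only. This is essential, because any constant factor on the inherited bias $b_k$ would compound exponentially over the horizon.

\begin{lemma}\label{lem:key}
If $(b_k)$ and $(s_k)$ are nonincreasing, then for every $m\ge1$,
\[
\sum_{k=1}^m\frac{(e_m-b_k)_+^2}{s_k^2}\le8L_m^2 .
\]
\end{lemma}

\begin{proof}
Write $L=L_m$ and $g_k=(e_m-b_k)_+$. By (\ref{eq:facts}) we have $g_k\le2q_k$, so
\begin{equation}\label{eq:term}
g_k^2/s_k^2\le8L(1-\rho_k).
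\end{equation}
Let $j$ be the first index with $g_j^2/s_j^2\ge8L/m$. If there is none, the sum is at most $8L$. Otherwise the terms with $k\le j$ total at most $16L$, and it remains to bound $\sum_{k>j}(1-\rho_k)$.

Put $\theta_k=\sqrt{2L_k}/s_k$, which is nondecreasing, and note that $\lambda_k=\theta_k\sqrt{1-\rho_k}$. Let $\psi_k=\max\{0,\log(p_k/(2\theta_k))\}$. We claim that for $k\ge2$,
\begin{equation}\label{eq:potential}
1-\rho_k\le2\alpha_k+\psi_{k-1}-\psi_k .
\end{equation}
If $p_k\le2\theta_k$, then $\psi_k=0$ and $2\alpha_k\ge\sqrt{1-\rho_k}\ge1-\rho_k$. If $p_k>2\theta_k$, then $\alpha_k<1/2$, and (\ref{eq:facts}) gives
\[
1-\rho_k\le-\log\rho_k=-\log(1-\alpha_k)+\log(p_{k-1}/p_k)\le2\alpha_k+\psi_{k-1}-\psi_k .
\]
This proves (\ref{eq:potential}).

For $k>j$ we have $b_k\le b_j$, so (\ref{eq:facts}) yields $e_k-b_j\le(1-\alpha_k/2)(e_{k-1}-b_j)$. Also $e_j-b_j\le2q_j\le s_j\sqrt{8L}$. Hence
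\[
s_j\sqrt{8L/m}\le g_j\le s_j\sqrt{8L}\,\exp\Big(-\tfrac12\sum_{k=j+1}^m\alpha_k\Big),
\]
and therefore $\sum_{k=j+1}^m\alpha_k\le\log m$.

Finally, $g_j\le2B$ implies $s_j^2\le B^2m/(2L)$, so $\theta_j\ge2p_0/\sqrt m$. Since $p_j\le p_0+j\theta_j$, we get $\psi_j\le\log m$. Summing (\ref{eq:potential}) gives $\sum_{k>j}(1-\rho_k)\le3\log m$. By (\ref{eq:term}) the whole sum is at most $8L(2+3\log m)\le8L^2$.
\end{proof}

We can now state the main result. When $P$ and $\sigma$ are known, a visit to $i$ in iteration $n$ uses
\begin{equation}\label{eq:known}
b_k=\Gamma e^{n-1}(i),\qquad s_k=2\sigma(i).
\end{equation}

\begin{theorem}\label{thm:main}
Suppose that $\sigma(i)\ge B$ at every entry whose next state is random. Run EPS with inputs (\ref{eq:known}) on any problem in $\mathcal M(P,\sigma,B)$, under any order of visits. With probability at least $1-\delta$,
\[
|\Vbar^n(i)-V^*(i)|\le e^n(i)\le6L_nG^n(i)\qquad\text{for all $n$ and $i$},
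\]
where $G^n$ is computed from the realized order.
\end{theorem}

The theorem does not require twins. The condition on $\sigma$ says that the noise level covers the spread that a random transition picks up from the errors in the table. It is the level given by Hoeffding's lemma when $V^*$ is only known to lie within $B$ of a constant. Section \ref{sec:rates} removes the condition under stationary sampling.

\begin{corollary}\label{cor:oracle}
Under the hypotheses of Theorems \ref{thm:lower} and \ref{thm:main}, on every problem in $\mathcal M(P,\sigma,B)$, EPS satisfies with probability at least $1-\delta$
\[
|\Vbar^n(i)-V^*(i)|\le306\,L_n\,\inf_{\text{schedules}}\ \sup_{\mathcal M(P,\sigma,B)}\ \E\max_{j\in\{i,i'\}}\big|\Vbar^n_{\rm sched}(j)-V^*(j)\big|
\]
for all $n$ and $i$. The infimum is taken separately for each $n$ and $i$.
\end{corollary}

\subsection{Convergence analysis}\label{sec:convergence}

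We must show that $e^n$ really bounds the error. If the $k$th visit to $i$ occurs in iteration $n$, put
\[
y_k=\gamma\max_xe^{n-1}(S',x)\in[0,2B],\qquad\beta_k=\Gamma e^{n-1}(i).
\]
Then $\beta_k$ is the conditional mean of $y_k$ given the past, and it is nonincreasing in $k$. Whenever $|\Vbar^{n-1}-V^*|\le e^{n-1}$, we have
\begin{equation}\label{eq:inherit}
|\vhat_k-V^*(i)-\xi_k|\le y_k .
\end{equation}
Call the visit \emph{sound} if, for both signs,
\[
\E\big[\exp\big(\lambda_k(\pm\xi_k+y_k-b_k)\big)\,\big|\,\text{past}\big]\le\exp(\lambda_k^2s_k^2/2).
\]
Soundness is determined before the sample is drawn. A visit with $q_k=0$ is always sound.

\begin{lemma}\label{lem:valid}
Let $|\Vbar^0-V^*|\le B$, and let $b_k,s_k$ be functions of the past. With probability at least $1-\delta/2$, we have $|\Vbar^n-V^*|\le e^n$ for every $n$ such that all visits in iterations $1,\dots,n$ are sound.
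\end{lemma}

\begin{proof}
Fix an entry and a sign. Define $Y_0=-L_0$ and
\[
Y_k=\rho_kY_{k-1}+\lambda_k(\pm\xi_k+y_k-b_k-q_k).
\]
We have $\lambda_kq_k-\lambda_k^2s_k^2/2=(1-\rho_k)L_k$. At a sound visit, convexity therefore gives
\[
\E[\exp(Y_k)\,|\,\text{past}]\le\exp\big(\rho_kY_{k-1}-(1-\rho_k)L_k\big)\le\exp(Y_{k-1})+\exp(-L_k).
\]
Consider $\exp(Y_k)+\sum_{l>k}\exp(-L_l)$, held constant between visits and stopped just before the first unsound visit. It is a nonnegative supermartingale. By Ville's maximal inequality, it reaches $1$ with probability at most $\sum_{l\ge0}\exp(-L_l)\le\delta/(4I)$. So with probability at least $1-\delta/2$, all $2I$ stopped processes $Y$ stay negative.

Let $\Delta_k=\Vbar_k-V^*(i)$. By (\ref{eq:update}), (\ref{eq:rule}) and (\ref{eq:facts}),
\[
p_k(\pm\Delta_k-e_k)=\rho_kp_{k-1}(\pm\Delta_{k-1}-e_{k-1})+\lambda_k\big(\pm(\vhat_k-V^*(i))-b_k-q_k\big).
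\]
Also $p_0(\pm\Delta_0-e_0)\le Y_0$. Induction on the iterations, using (\ref{eq:inherit}), shows that $p_k(\pm\Delta_k-e_k)\le Y_k<0$ at every entry for as long as all visits are sound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Here $b_k=\beta_k$. The variable $y_k-\beta_k$ is zero if the transition is deterministic. Otherwise it is sub-Gaussian with parameter $B\le\sigma(i)$, by Hoeffding's lemma. By the Cauchy--Schwarz inequality, $\pm\xi_k+y_k-b_k$ is sub-Gaussian with parameter $2\sigma(i)$. Every visit is thus sound, and Lemma \ref{lem:valid} gives the first inequality.

An entry has at most $n$ visits in $n$ iterations, so Lemma \ref{lem:key} gives
\[
\sum_{k\le n:\ i\in\I^k}\big(e^n(i)-\Gamma e^{k-1}(i)\big)_+^2\le32L_n^2\sigma(i)^2 .
\]
Lemma \ref{lem:compare} with $K=6L_N$, applied for each $N$, gives the second inequality.
\end{proof}

In particular, the rule does not stall. If every entry is visited infinitely often, the sums in (\ref{eq:G}) can stay bounded only if $G^\infty=\lim G^n$ satisfies $G^\infty\le\Gamma G^\infty$. Since $\Gamma w<w$, this forces $G^\infty=0$.

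The rule also loses nothing asymptotically in the model for which OSAVI was derived. The proof is in the Appendix.

\begin{proposition}\label{prop:single}
With one state, one action and $\gamma<1$, EPS with inputs (\ref{eq:known}) satisfies
\[
n\alpha_n\to\frac1{1-\gamma},\qquad n\,\E(\Vbar^n-V^*)^2\to\frac{\operatorname{Var}(\chat)}{(1-\gamma)^2}.
\]
\end{proposition}

The second limit is the Cram\'er--Rao bound for normal rewards.

\subsection{Algorithmic procedure when the model is unknown}\label{sec:unknown}

Now suppose that $P$ and the variances are unknown. In place of (\ref{eq:class}), assume that
\begin{equation}\label{eq:bounded}
|\Vbar^0-V^*|\le B,\qquad|\xi|\le R(i),\qquad R(i)\ge B,\qquad\E[\xi^2\,|\,i]\le\sigma(i)^2 .
\end{equation}
The algorithm is given only $B$, $R$ and $\delta$. For rewards in $[0,1]$ and $\Vbar^0=0$, one can take $B=R=1/(1-\gamma)$.

Fix an entry and drop $i$ from the notation. After its $k$th visit, the entry records $y_k$ and
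\[
U_k=(\vhat_k-\Vbar_{k-1})^2+2R(y_k+e_{k-1}).
\]
A \emph{block} is a set of visits $J=\{a2^l+1,\dots,(a+1)2^l\}$ with integers $a,l\ge0$. A bar with subscript $J$ denotes an average over $J$, and $\omega_J=2\sqrt{L_{\max J}/|J|}$. The inputs to (\ref{eq:rule}) are
\begin{equation}\label{eq:plugin}
\begin{aligned}
b_k&=\min\Big\{2B,\ \min_J\big(\sqrt{\bar y_J}+\sqrt{2R}\,\omega_J\big)^2\Big\},\\
\hat\sigma_k&=\min\Big\{R,\ \min_J\big(\sqrt{\bar U_J}+R\,\omega_J\big)\Big\},\qquad s_k^2=4\hat\sigma_k^2+8Re_{k-1},
\end{aligned}
\end{equation}
where $J$ ranges over the blocks completed before visit $k$. Both $b_k$ and $s_k$ are nonincreasing. The procedure keeps $O(\log k)$ running sums per entry. It stores no transitions and has no secondary stepsize.

\begin{theorem}\label{thm:free}
There is a universal constant $C_0$ with the following property. Under (\ref{eq:bounded}) and any order of visits, with probability at least $1-\delta$, EPS with inputs (\ref{eq:plugin}) satisfies
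\[
|\Vbar^n-V^*|\le e^n\le2C_0L_n^{3/2}\,G^n\big[\sqrt{\sigma^2+RB}\,\big]\qquad\text{for all }n.
\]
On the same event, for every entry and all of its visits $j\le k$,
\begin{equation}\label{eq:window}
e_k\le\beta_j+C_0L_k\sqrt{\frac{\sigma^2+Re_{j-1}}{k-j+1}} .
\end{equation}
\end{theorem}

If $\sigma^2\ge RB$, Lemma \ref{lem:compare} gives $G^n[\sqrt{\sigma^2+RB}]\le\sqrt2\,G^n[\sigma]$. This includes the case $\sigma=R$, in which the noise is only assumed to be bounded. The model-free rule then matches Theorem \ref{thm:lower} up to a factor $O(L_n^{3/2})$, for every transition law and every order.

The comparison can also be made in expectation. The error never exceeds $B+n\max_iR(i)$, while $G^n\ge\min\{B,\sigma/\sqrt n\}$. So for a given budget, a polynomially small $\delta$ makes the exceptional event negligible.

\subsection{Stationary sampling and finite horizons}\label{sec:rates}

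Let $\mu(i)\in(0,1]$ and $h\ge1$. Call an order \emph{balanced up to $n$} if any $d$ consecutive iterations among the first $n$ contain between $\mu(i)d/2-h$ and $2\mu(i)d+h$ visits to each $i$. Synchronous sweeps are balanced with $\mu=h=1$. By the Chernoff bound, independent sampling with probabilities $\mu(i)$ is balanced with $h=O(L_n)$, with probability at least $1-\delta$.

The optimal rate is governed by the cubic equation
\begin{equation}\label{eq:cubic}
\big(u(i)-\Gamma u(i)\big)^3=\frac{\sigma(i)^2}{\mu(i)}\,u(i)\qquad\text{for all }i.
\end{equation}
Here $\sigma>0$ is any table satisfying (\ref{eq:bounded}), for instance the true standard deviation when that is positive. The algorithm knows none of $\sigma$, $\mu$, $h$ and $u$.

\begin{theorem}\label{thm:rates}
Equation (\ref{eq:cubic}) has a unique positive solution $u$. Any positive $f$ with $(f-\Gamma f)^3\ge\sigma^2f/\mu$ satisfies $u\le f$. Put $K=10C_0L_n^{3/2}$. Suppose that the order is balanced up to $n$, and that $n$ is large enough that
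\begin{equation}\label{eq:burnin}
Ku/\sqrt n\le\min\big\{B,\ \sigma^2/R,\ \sigma/\sqrt h\big\}.
\end{equation}
\begin{itemize}
\item[(a)] On the event of Theorem \ref{thm:free}, EPS satisfies $|\Vbar^n-V^*|\le e^n\le Ku/\sqrt n$.
\item[(b)] Suppose that $(P,\sigma)$ is paired, twins have the same $\mu$, and the order is deterministic. Then every schedule has $F^n\ge u/(310\sqrt n)$ on the tied problem.
\end{itemize}
\end{theorem}

In (b), twins need not be visited together. By conditioning, the bound also applies to each balanced realization of an order drawn independently of the samples. For small $\varepsilon$, the iteration complexity of entry $i$ is therefore $u(i)^2/\varepsilon^2$ up to logarithms. A noisy or rarely visited state affects $u(i)$ only through the probability of reaching it from $i$.

\begin{corollary}\label{cor:finite}
Consider an undiscounted problem with periods $1,\dots,T$, in which every entry in period $t$ has noise level $\sigma_t$ and frequency $\mu_t$. Then $u$ has a common value $u_t$ in period $t$, and
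\[
\frac23\sum_{t'=t}^T\Big(\frac{\sigma_{t'}^2}{\mu_{t'}}\Big)^{1/3}\le u_t^{2/3}\le\sum_{t'=t}^T\Big(\frac{\sigma_{t'}^2}{\mu_{t'}}\Big)^{1/3}.
\]
\end{corollary}

\begin{proof}
Put $u_{T+1}=0$ and $r=u_{t+1}/u_t\in[0,1)$. Equation (\ref{eq:cubic}) reads $u_t^{2/3}(1-r)=(\sigma_t^2/\mu_t)^{1/3}$. Use $\frac23(1-r)\le1-r^{2/3}\le1-r$ and sum over the periods.
\end{proof}

Suppose, for example, that $\sigma_t=\sigma$ and one period is visited $T^3$ times less often than the others. Then $u_1^2\le8\sigma^2/\mu_{\min}$. Charging every period for the worst one would give $T^3\sigma^2/\mu_{\min}$.

\begin{corollary}\label{cor:worst}
Let the rewards lie in $[0,1]$, and let $\gamma<1$, $\Vbar^0=0$ and $B=R=H$. If $h=O(L_n)$ and $\varepsilon\le1$, then EPS reaches accuracy $\varepsilon$ at all entries within $H^4/(\mu_{\min}\varepsilon^2)$ iterations, up to logarithms.
\end{corollary}

\begin{proof}
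We use the total variance argument of \cite{Az13}, in the form given in \cite{Pe26}. The function $\varphi(v)=2Hv-v^2$ is increasing and concave on $[0,H]$, with $\varphi(0)=0$. Hence
\[
\varphi(V^*(i))-\E[\xi^2\,|\,i]=\E\,\varphi\big(\chat+\gamma\max_xV^*(S',x)\big)\ge\Gamma\varphi(V^*)(i).
\]
Take $\sigma(i)^2=\E[\xi^2\,|\,i]+H$ and $w=\varphi(V^*)+H^2\le2H^2$. Then $w-\Gamma w\ge\sigma^2\ge H$. So $f=\sqrt{2/\mu_{\min}}\,w$ satisfies $(f-\Gamma f)^3\ge\sigma^2f/\mu$, which gives $u\le3H^2/\sqrt{\mu_{\min}}$. Condition (\ref{eq:burnin}) holds once $Ku/\sqrt n\le1/\sqrt h$.
\end{proof}

Thus the known worst-case rate \cite{Li24,Pe26} is retained under synchronous or independent sampling.

\section{Conclusion}\label{sec:conclusion}

We have identified the accuracy that state-dependent stepsizes can guarantee in a general dynamic program. It is given by the recursion (\ref{eq:G}) for an arbitrary order of visits, and by the cubic equation (\ref{eq:cubic}) under stationary sampling. One online rule attains it, up to logarithms, at all entries and iterations. Like OSAVI, the rule updates two auxiliary quantities per entry. The difference is that it reads the error bounds of the entry's actual successors, whereas infinite-horizon OSAVI treats each entry as its own successor.

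The optimality is relative to deterministic schedules, in the worst case over rewards, with paired actions. A problem without ties may admit smaller errors, and so may algorithms that change the update itself, such as variance reduction \cite{Wa19b,Kh21}. For arbitrary orders, our bounds match under the conditions on $\sigma$ stated in Theorem \ref{thm:main} and after Theorem \ref{thm:free}. We have not optimized the constants or carried out numerical experiments.

\appendix
\section{The limits of tuning}

\subsection{Proof of Theorem \ref{thm:lower}}

We use two facts about independent fair signs $\epsilon_k$. The first is Khintchine's inequality with Szarek's constant \cite{Sz76}: $\E|\sum a_k\epsilon_k|\ge(\frac12\sum a_k^2)^{1/2}$. By symmetry and convexity, it remains true when a constant is added to the sum. The second follows from the Efron--Stein inequality \cite{BLM13}: a function that changes by at most $c_k$ when $\epsilon_k$ is flipped has variance at most $\frac14\sum c_k^2$.

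\begin{lemma}\label{lem:sub}
Consider the tied problem with a deterministic order. Let $\nu_k(i)\in\{0,1,2\}$ be the number of the twins $i,i'$ that are visited in iteration $k$. Let $B\ge g^0\ge\dots\ge g^N\ge0$ be tables that agree on twins and satisfy
\[
\sum_{k\le n}\nu_k(i)\big(g^n(i)-\Gamma g^{k-1}(i)\big)_+^2\le\big(\sigma(i)/36\big)^2
\]
for all $i$ and $n\le N$. Then every schedule has $F^n\ge g^n$ for $n\le N$.
\end{lemma}

\begin{proof}
We argue by induction, starting from $F^0=B$. Fix $n\ge1$ and twins $i,i'$, and write $\sigma=\sigma(i)$. Let $a_k,a_k'$ be their stepsizes in iteration $k$, set to zero when there is no visit. Let $w_k=a_k\prod_{l=k+1}^n(1-a_l)$, and define $w_k'$ likewise. Put
\[
z_k=\big(g^n(i)-\Gamma g^{k-1}(i)\big)_+,\qquad Z^2=\sum_{k\le n}\nu_k(i)z_k^2,\qquad D=\Vbar^n(i)-\Vbar^n(i').
\]
The sequence $z_k$ is nondecreasing. By the induction hypothesis, an observation for either twin in iteration $k$ has mean at least $\Gamma F^{k-1}(i)\ge g^n(i)-z_k$. The initial value is $B\ge g^n(i)$. Since $\max\{v,v'\}=\frac12(v+v')+\frac12|v-v'|$, we obtain
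\begin{equation}\label{eq:split}
F^n(i)\ge g^n(i)-\tfrac12\sum_{k\le n}(w_k+w_k')z_k+\tfrac12\E|D| .
\end{equation}

The noise of the twins can return to them through cycles in the dynamics. We therefore use a final window short enough that this feedback is small. Let $j\ge1$ be the smallest index with $\sum_{l=j+1}^n(a_l+a_l')\le\frac14$, and put $A^2=\sum_{k=j}^n(a_k^2+a_k'^2)$. Condition on all randomness except the reward signs $\epsilon_k,\epsilon_k'$ of the twins in iterations $j,\dots,n$. Then
\[
D=\text{constant}+\sigma\sum_{k=j}^n(w_k\epsilon_k-w_k'\epsilon_k')+W,
\]
where $W$ collects the terms $\gamma\max_x\Vbar^{l-1}(S',x)$ from iterations $l>j$, with weights $w_l$ and $-w_l'$.

For fixed samples, each iteration is nonexpansive in the maximum norm. Flipping $\epsilon_k$ thus changes every table by at most $2\sigma a_k$, and changes $W$ by at most $\sigma a_k/2$. The same holds for $\epsilon_k'$ and $a_k'$. Hence $\E|W-\E W|\le\sigma A/4$. For $k\ge j$ we also have $w_k\ge\frac34a_k$ and $w_k'\ge\frac34a_k'$. Consequently,
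\[
\E|D|\ge\Big(\frac{3}{4\sqrt2}-\frac14\Big)\sigma A\ge\frac{\sigma A}4 .
\]

Next, the Cauchy--Schwarz inequality gives $\sum_{k\ge j}(w_k+w_k')z_k\le AZ$. If $j>1$, let $m=\sum_{k=j}^n\nu_k(i)$. Minimality of $j$ gives $\frac14<\sum_{k\ge j}(a_k+a_k')\le A\sqrt m$, and monotonicity gives $z_j\sqrt m\le Z$. So $\sum_{k<j}(w_k+w_k')z_k\le2z_j\le8AZ$. Substituting into (\ref{eq:split}) and using $Z\le\sigma/36$,
\[
F^n(i)\ge g^n(i)+A\big(\tfrac18\sigma-\tfrac92Z\big)\ge g^n(i).\qedhere
\]
\end{proof}

When twins are visited together, $G^n$ agrees on twins. By (\ref{eq:G}), the tables $g^n=G^n/51$ make the sum in Lemma \ref{lem:sub} at most $2\sigma(i)^2/51^2\le(\sigma(i)/36)^2$. This proves Theorem \ref{thm:lower}.

\subsection{Proof of Proposition \ref{prop:sep}}

We write $F^k(t)$ and $G^k(t)$ for the values in state $t$.

(a) We have $G^k(T)\le1/\sqrt k$. For $t<T$, keeping the last $d$ terms in (\ref{eq:G}) gives $G^k(t)\le G^{k-d}(t+1)+T^{-3/2}/\sqrt d$. Taking $d=\lfloor n/(2T)\rfloor\ge n/(4T)$ yields $G^n\le\sqrt{2/n}+2/\sqrt n\le4/\sqrt n$.

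Under a shared schedule, let $w_{k,l}$ be the weight of observation $l$ after $k$ iterations, and let $w_{k,0}$ be the weight of the initial value. Write $\|w_k\|^2=\sum_{l\ge1}w_{k,l}^2$. Then
\[
F^k(T)\ge w_{k,0}+\tfrac12\|w_k\|,\qquad F^k(t)\ge w_{k,0}+\sum_{l=1}^kw_{k,l}F^{l-1}(t+1)\quad(t<T).
\]
Consider a walk that starts at $n$. From position $k$ it moves to $l-1$ with probability $w_{k,l}$, and it is killed with probability $w_{k,0}$. By the second inequality, $F^n(T-r)$ is at least the expectation of $F^{k}(T)$ at the position $k$ reached after $r$ steps, with value $1$ if the walk has been killed.

Call a step \emph{long} if it is a move of length greater than $m=2n/T$. From position $k$, the next step fails to be long with probability at most $w_{k,0}+\sqrt m\,\|w_k\|\le2\sqrt m\,F^k(T)$. So the probability that the walk does not make a long step at time $r+1$ is at most $2\sqrt m\,F^n(T-r)$. At most $T/2$ steps can be long. Summing over $r=0,\dots,T-1$ gives $T/2\le2\sqrt m\sum_tF^n(t)$. Hence $\max_tF^n(t)\ge1/(4\sqrt m)\ge\frac16\sqrt{T/n}$.

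(b) Consider two orders. The first visits state $2$ a total of $m^2$ times and then state $1$ a total of $m^2+m$ times, so that $G^n(1)\le2/m$. The second makes $m^2$ visits to state $1$, then $m^2$ to state $2$, then $m$ to state $1$, so that $G^n(1)\le2/\sqrt m$.

Fix a twin in state $1$. The total weight $\vartheta$ on its last $m$ observations is the same in both orders. All observations have nonnegative mean. In the first order, Khintchine's inequality gives $F^n(1)\ge\vartheta/(3\sqrt m)$. In the second, the initial value and the first $m^2$ observations have mean $1$, so $F^n(1)\ge1-\vartheta$. Use the first order if $\vartheta\ge\frac12$ and the second otherwise.

\section{Proofs}

\subsection{Proof of Proposition \ref{prop:single}}

Put $\kappa=(1-\gamma)/2$, $\eta_k=1-\rho_k$ and $r_k=\eta_k/\alpha_k$. We have $b_k=\gamma e_{k-1}$, $0<e_k\le2B$ and $L_k\to\infty$. So $\eta_k\to0$, and for large $k$ we have $q_k=\kappa e_{k-1}=(1-\kappa\alpha_{k-1})q_{k-1}$. It follows that
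\[
\frac1{\alpha_k}=1+\frac{1-\eta_k}{\alpha_{k-1}(1-\kappa\alpha_{k-1})},\qquad
r_k=\eta_k+(1-\eta_k)(1-\kappa\alpha_{k-1})\frac{L_{k-1}}{L_k}\,r_{k-1}.
\]
The first identity gives $1+(1-\eta_k)/\alpha_{k-1}\le1/\alpha_k\le2+1/\alpha_{k-1}$. Hence $\alpha_k\to0$ and $\liminf k\alpha_k>0$. In particular, $\sum\alpha_k=\infty$ and $1-L_{k-1}/L_k=o(\alpha_{k-1})$.

The second identity shows that $r_k$ is bounded. Since $\eta_k/\eta_{k-1}\to1$, it also gives
\[
r_k/r_{k-1}=1+\alpha_{k-1}\big(1-\kappa-r_{k-1}+o(1)\big).
\]
Outside any neighbourhood of $1-\kappa$, the positive sequence $r_k$ thus eventually moves toward that point, in logarithmic steps that vanish and are not summable. So $r_k\to1-\kappa$. The first identity now yields $1/\alpha_k-1/\alpha_{k-1}\to1+\kappa-(1-\kappa)=1-\gamma$, which proves the first limit.

The stepsizes are deterministic, so the mean squared error obeys
\[
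M_k=(1-(1-\gamma)\alpha_k)^2M_{k-1}+\alpha_k^2\operatorname{Var}(\chat)=\Big(1-\frac{2+o(1)}k\Big)M_{k-1}+\frac{\operatorname{Var}(\chat)+o(1)}{(1-\gamma)^2k^2}.
\]
Chung's lemma \cite{Ch54} gives the second limit.

\subsection{Proof of Theorem \ref{thm:free}}

\emph{Step 1: concentration on blocks.} Let $X$ be a sum of $m$ adapted variables in $[0,1]$, and let $M$ be the sum of their conditional means. For $r>0$, the inequality $r^v\le1+(r-1)v$ on $[0,1]$ shows that $r^X\exp(-(r-1)M)$ is the final value of a nonnegative supermartingale starting at $1$. Take $r=a/b$ with $a,b>0$, and use $\log r\ge1-1/r$. This gives
\[
\E\exp\big((a-b)(X/a-M/b)\big)\le1 .
\]
If $a>b$, the event $\{\sqrt X\ge a,\sqrt M\le b\}$ therefore has probability at most $\exp(-(a-b)^2)$. If $a<b$, the same bound holds for $\{\sqrt X\le a,\sqrt M\ge b\}$.

If $|\sqrt X-\sqrt M|>1+\sqrt L$, then for some integer $t\in[1,m]$ the smaller root is at most $t$ and the larger is at least $t+\sqrt L$. So this event has probability at most $2m\exp(-L)$. By optional stopping, the bound also applies to the event that a given block of visits is completed and shows such a deviation.

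Apply this to $y_k/(2R)$ and to $\xi_k^2/R^2$, with $L=L_{\max J}$. The blocks ending at visit $k$ have total length less than $2k$, so the total failure probability is at most $I\sum_k8k\exp(-L_k)<\delta/2$. Write $\sigma_*^2=\E[\xi^2\,|\,i]$. Outside the failure event, every completed block satisfies
\begin{equation}\label{eq:blocks}
\Big|\sqrt{\bar y_J}-\sqrt{\bar\beta_J}\Big|\le\sqrt{2R}\,\omega_J,\qquad\Big|\sqrt{\overline{\xi^2}_J}-\sigma_*\Big|\le R\,\omega_J .
\end{equation}
From now on we work on the intersection of this event with that of Lemma \ref{lem:valid}.

\emph{Step 2: every visit is sound.} Suppose that all visits before iteration $n$ are sound, so that $|\Vbar-V^*|\le e$ through iteration $n-1$. At each earlier visit $l$, inequality (\ref{eq:inherit}) gives $|\vhat_l-\Vbar_{l-1}-\xi_l|\le y_l+e_{l-1}\le4R$. Hence
\begin{equation}\label{eq:U}
\xi_l^2\le U_l\le\xi_l^2+8R(y_l+e_{l-1}).
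\end{equation}
Consider a visit $k$ in iteration $n$. By (\ref{eq:blocks}), (\ref{eq:U}) and the monotonicity of $\beta$, we have $\hat\sigma_k\ge\sigma_*$ and $b_k\ge\beta_k$. We may assume that $q_k>0$, so that $\beta_k<e_{k-1}$.

The variable $\zeta=\pm\xi_k+y_k-\beta_k$ has conditional mean zero and is at most $3R$. Its conditional variance is at most $2\sigma_*^2+4R\beta_k\le s_k^2/2$. Also $\lambda_k\le1/(16R)$. Since $\exp(v)\le1+v+v^2$ for $v\le1$, we get $\E[\exp(\lambda_k\zeta)\,|\,\text{past}]\le\exp(\lambda_k^2s_k^2/2)$. As $b_k\ge\beta_k$, the visit is sound. By induction, $|\Vbar^n-V^*|\le e^n$ for all $n$, and (\ref{eq:U}) always holds.

\emph{Step 3: proof of (\ref{eq:window}).} Put $r=k-j+1$, $L=L_k$ and $E=e_{j-1}$. Since $e_k\le E$, the claim holds for any $C_0\ge1$ if $E\le\beta_j$ or $E\le RL/r$. Assume that neither is true. Then $r\ge2$, because $E\le2R$ and $L>2$.

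The first $\lfloor r/2\rfloor$ of the visits $j,\dots,k$ contain a block $J$ with $|J|\ge r/8$. For this block, $\omega_J^2\le32L/r\le32E/R$ and $\bar\beta_J\le\beta_j\le E$. Let $l$ be any of the remaining visits, of which there are at least $r/2$. By (\ref{eq:blocks}),
\[
b_l\le\big(\sqrt{\beta_j}+16\sqrt{RL/r}\big)^2\le\beta_j+288\sqrt{RLE/r}.
\]
Similarly $\bar y_J\le81E$. By (\ref{eq:U}), $\bar U_J\le(\sigma_*+R\omega_J)^2+656RE$. Hence $s_l^2\le C(\sigma^2+RE)$ for a universal constant $C$. Keeping only these visits in Lemma \ref{lem:key} gives
\[
\frac r2\Big(e_k-\beta_j-288\sqrt{RLE/r}\Big)_+^2\le8CL^2(\sigma^2+RE).
\]
This proves (\ref{eq:window}) with $C_0=288+4\sqrt C$.

\emph{Step 4: comparison with $G$.} Use $e_{j-1}\le2B$ in (\ref{eq:window}) and sum over $j$. This gives
\[
\sum_{j\le k}(e_k-\beta_j)_+^2\le C_0^2L_k^2(\sigma^2+2RB)(1+\log k)\le2C_0^2L_k^3(\sigma^2+RB).
\]
Lemma \ref{lem:compare} completes the proof.

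\subsection{Proof of Theorem \ref{thm:rates}}

\emph{The cubic equation.} The map $\Phi(f)=\Gamma f+(\sigma^2f/\mu)^{1/3}$ is monotone and continuous, and its positive fixed points are the positive solutions of (\ref{eq:cubic}). We have $\Phi(\sigma)\ge\sigma$. If $\Gamma w<w$, then $\Phi(tw)\le tw$ for large $t$. Iterating $\Phi$ from $\sigma$ therefore gives a solution $u\ge\sigma$.

Suppose that $u$ is any positive solution, $f>0$ and $\Phi(f)\le f$. If $t=\max_iu(i)/f(i)>1$, then $u\le\Phi(tf)<t\Phi(f)\le tf$ at every entry, a contradiction. So $u\le f$, which also proves uniqueness.

\emph{Part (a).} Put $L=L_n$, $f=Ku/\sqrt n$, $\tau=n/L$ and $\phi_t=\exp((n-t)/\tau)$. We prove by induction that $e^t\le\phi_tf$ for $0\le t\le n$. The case $t=n$ is the claim.

From $K\sigma/\sqrt n\le f\le\sigma^2/R$ we get $\sigma\ge KR/\sqrt n$, and then $f\ge K^2R/n\ge2B/n$. For $t\le\tau$ we have $\phi_t\ge\exp(L-1)\ge n$, so the inequality holds.

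Now let $t>\tau$ and fix an entry. At this entry put $z=f-\Gamma f$ and $a=z/f\in(0,1]$. By (\ref{eq:cubic}) and (\ref{eq:burnin}),
\[
\mu\tau a=\frac{K^2\sigma^2}{Lz^2}\ge\frac{K^2h}L\ge12h .
\]
Let $d=\lfloor\tau a/2\rfloor$, so that $1\le d\le t$. The number of visits in iterations $t-d+1,\dots,t$ is
\[
r\ge\mu d/2-h\ge\mu\tau a/8=K^2\sigma^2/(8Lz^2).
\]
Let $j$ be the first of these visits. The induction hypothesis at $t-d$ and the inequality $\exp(a/2)(1-a)\le1-a/2$ give
\[
\beta_j\le\phi_{t-d}\,\Gamma f\le\phi_t(f-z/2),\qquad e_{j-1}\le\phi_{t-d}f\le2\phi_tf .
\]
Since $Rf\le\sigma^2$ and $\phi_t\ge1$, we have $\sigma^2+Re_{j-1}\le3\phi_t^2\sigma^2$. Now (\ref{eq:window}) yields
\[
e^t\le\phi_t(f-z/2)+\frac{\sqrt{24}\,C_0L^{3/2}}K\,\phi_tz\le\phi_tf .
\]

\emph{Part (b).} Let $c=1/114$ and $g^t=c\exp(-t/n)\,u/\sqrt n$ for $0\le t\le n$. These tables are nonincreasing and at most $B$. They agree on twins, by the uniqueness of $u$.

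Fix an entry and put $a=(u-\Gamma u)/u$, so that $\mu a^3u^2=\sigma^2$. For $k\le t$, the quantity $(g^t-\Gamma g^{k-1})_+$ is at most $cau/\sqrt n$. It is positive only if $1-\exp(-(t-k+1)/n)<a$, which forces $t-k+1<2na$. These iterations contain at most $2(4\mu na+h)$ visits to the two twins. The sum in Lemma \ref{lem:sub} is therefore at most
\[
c^2\big(8\mu a^3u^2+2ha^2u^2/n\big)\le10c^2\sigma^2\le(\sigma/36)^2,
\]
where we used (\ref{eq:burnin}). The lemma gives $F^n\ge g^n\ge u/(310\sqrt n)$.

\end{document}
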